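# Exact approximation thresholds for selecting items under law-invariant coherent risk criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice of $p$ out of $n$ items whose costs are given by $K$ equally likely scenarios, where $K$ is part of the input. The vector of costs, or of regrets, is evaluated by a fixed law-invariant coherent risk criterion $\rho$. Examples are the maximum, an ordered weighted average with nonincreasing weights, the conditional value at risk and an $L_q$ norm. We show that the approximation threshold equals $\kappa(\rho)=\sup_v\rho(Pv)/\rho(v)$, where $P$ is an independent Poisson variable with mean 1. Every smaller ratio is NP-hard. Every larger ratio is attained by a randomized algorithm with access to the values of $\rho$. It runs in polynomial time if $\rho$ is quasiconcave under mixtures, as all the above examples are, and in quasi-polynomial time otherwise. The same threshold holds for the cost versions of minimum matroid base, 0-1 knapsack and a single machine scheduling problem. It is infinite exactly when $\rho$ can simulate the min-max criterion. For assignment and shortest path, it is NP-hard to beat the ratio obtained from the average scenario.

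## 1 Preliminaries

An instance of SELECTING ITEMS consists of a set $U$ of $n$ items, an integer $p$ and scenarios $S_1,\dots,S_K$. Scenario $S$ gives item $u$ a nonnegative integer cost $c_u(S)$. A solution is a set $X\subseteq U$ of size $p$. Its *cost* under $S$ is $F(X,S)=\sum_{u\in X}c_u(S)$. Its *regret* is $F(X,S)-F^*(S)$, where $F^*(S)$ is the least cost of a solution under $S$. The *loss vector* $y(X)$ lists the $K$ costs or the $K$ regrets, according to the version considered.

Kasperski, Kurpisz and Zieliński [13] studied the minimization of $\|y(X)\|_\infty$. They observed that four other problems contain SELECTING ITEMS:

1. 0-1 KNAPSACK: choose items of total weight at least a given demand.
2. SCHEDULING: order unit jobs with due date windows on one machine, and pay for those that miss their windows.
3. ASSIGNMENT: choose a perfect matching in a bipartite graph.
4. MATROID BASE: choose a base of a matroid, given here by an independence oracle.

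In SCHEDULING, the sets of jobs that can be on time together form a transversal matroid. The problem is thus a case of MATROID BASE for the dual matroid.

We replace the $l_\infty$ norm by a general risk criterion. A vector $v$ is identified with the random variable $v_k$, where $k$ is a uniformly chosen coordinate. Throughout, $P$ is Poisson with mean 1, $\mathrm{Poi}(\mu)$ is Poisson with mean $\mu$, and $I_a$ is Bernoulli with mean $a$. Factors in products such as $Pv$ are independent.

Let $\mathcal C$ be the set of convex nondecreasing functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. They satisfy

$$\varphi(a)+\varphi(b)\le\varphi(a+b),\qquad c\,\varphi(a)\le\varphi(ca)\quad(c\ge1).\tag{1}$$

For nonnegative random variables we write $Z\preceq Z'$ if $\mathbf E\varphi(Z)\le\mathbf E\varphi(Z')$ for all $\varphi\in\mathcal C$. This is the *increasing convex order*. We use the following standard facts [20].

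- It suffices to test the functions $(z-t)_+$ with $t\ge0$.
- The order is preserved by mixtures, by independent sums and by multiplication with an independent nonnegative variable.
- The sum of $m$ independent copies of $Z$ is $\preceq mZ$.
- If $N\preceq N'$ are integer valued and independent of the copies of $Z$, then the sum of $N$ independent copies is $\preceq$ the sum of $N'$ copies.

By (1), if $c\ge1$ and $\mathbf E\varphi(Z)\le c\,\mathbf E\varphi(Z')$ for all $\varphi\in\mathcal C$, then $Z\preceq cZ'$.

A *criterion* assigns a value $\rho(Z)\in[0,\infty]$ to each nonnegative integrable random variable, so that:

- (C1) $Z\preceq Z'$ implies $\rho(Z)\le\rho(Z')$;
- (C2) $\rho(cZ)=c\rho(Z)$ for $c\ge0$, and $\rho(1)=1$;
- (C3) $\rho(Z+Z')\le\rho(Z)+\rho(Z')$ for every joint distribution;
- (C4) $\rho(Z)=\sup_M\rho(\min\{Z,M\})$.

Every law-invariant coherent risk measure on an atomless space, extended to unbounded variables by (C4), is a criterion [11]. We assume that $\rho$ can be evaluated on vectors in polynomial time. The goal is to minimize $\rho(y(X))$.

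We call $\rho$ *quasiconcave* if its value on a finite mixture of distributions is at least its smallest value on a component. The following criteria are quasiconcave: the maximum, the $L_q$ and Orlicz norms, the mean $\mathrm{CVaR}_\alpha$ of the worst $\alpha$-fraction of outcomes, and ordered weighted averages (OWA) with nonincreasing weights.

**Previous results** The min-max and min-max regret versions of SELECTING ITEMS have no constant approximation ratio unless P=NP [13]. That paper gives the ratio $O(\ln K)$ for the former and asks whether the ratio $K$ for the latter can be improved. Doerr [9] lowered the first bound to $O(\ln K/\ln\ln K)$. For an OWA with weights $w_1\ge\dots\ge w_K$, the average scenario gives the ratio $w_1K$ [15]. Further bounds, obtained through $L_q$ norms, are in [2].

Poisson constants are known for objectives that are *sums* over coordinates. Makarychev and Sviridenko [17] proved a decoupling inequality in the convex order and derived the ratio $\mathbf EP^q$ for sums of $q$-th powers. Paccagnan and Gairing [18] proved matching hardness for congestion games, and [3] treats concave coverage. The case of an $L_q$ norm over a partition matroid is essentially contained in [17, 18]. Strong lower bounds for shortest paths under $L_q$ norms appear in [6].

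**Our results** We determine the threshold for every criterion. With $v$ ranging over the nonzero nonnegative integer vectors of all dimensions, put

$$\kappa(\rho)=\sup_v\frac{\rho(Pv)}{\rho(v)},\qquad\lambda(\rho)=\sup_v\frac{\rho(v)}{\mathbf Ev}.$$

The threshold is $\kappa(\rho)$ for both versions of SELECTING ITEMS, and for the cost versions of MATROID BASE, SCHEDULING and 0-1 KNAPSACK (Theorems 3 and 6). The algorithm is randomized. It takes polynomial time for quasiconcave $\rho$ and quasi-polynomial time otherwise. For both versions of ASSIGNMENT and SHORTEST PATH the threshold is $\lambda(\rho)$ (Theorem 4). For example, the mean of the worst 5% of scenarios has threshold $3.466\ldots$ for selection and spanning trees, and $20$ for assignment.

Behind the first threshold are two statements that involve no criterion. If some selection has loss $v$, then in polynomial time we can produce a random selection with loss $\preceq(1+\epsilon)Pv$ (Theorem 5). For every fixed $v$ and $M$, it is NP-hard to distinguish the existence of a selection with loss $v$ from the case where all losses are $\succeq\min\{P,M\}v$ (Theorem 2).

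We also show that $\kappa(\rho)=\infty$ exactly when $\rho$ can simulate the maximum (Proposition 2). In this sense the problem of [13] is the only obstacle to a constant ratio.

## 2 Hardness of approximation

A LABEL COVER instance is a biregular bipartite graph with sides $L$ and $R$, alphabets $A$ and $B$, and a map $\pi_e:A\to B$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end.

**Theorem 1** ([1, 19]; see [10] for regularity). *For every $\delta>0$ there are alphabets $A,B$ for which it is NP-hard to distinguish yes-instances, where some labeling satisfies all edges, from no-instances, where every labeling satisfies at most a $\delta$-fraction of them.*

The next reduction uses the partition systems of Feige [10], as do [3, 18]. Here a solution may give a vertex arbitrarily many labels, and a general criterion offers no penalty that forbids this. The proof shows that such solutions gain nothing.

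**Theorem 2.** *Fix a nonzero nonnegative integer vector $v$ and an integer $M\ge1$. For some $\delta>0$, the instances of Theorem 1 can be transformed in polynomial time into instances of* SELECTING ITEMS *whose items form $p$ groups, with $F^*(S)=0$ for all $S$, so that:*

*(i) for a yes-instance, some solution with one item per group has loss distributed as $v$;*

*(ii) for a no-instance, every solution has loss $\succeq\min\{P,M\}\,v$.*

*Proof.* Choose an integer $D\ge(M+1)/\mathbf E(P-M)_+$ and put $\delta=D^{-8}$. We have $|A|\ge2$, and by taking disjoint copies we may assume $|L|\ge2D$. The items are the pairs $(u,a)\in L\times A$, grouped by $u$, and $p=|L|$.

A *test* consists of a right vertex, a sequence $e_1,\dots,e_D$ of its edges with repetitions allowed, and a function $h:B\to[D]$. Let $u_i$ be the left end of $e_i$. Item $(u,a)$ *hits position $i$* if $u=u_i$ and $h(\pi_{e_i}(a))=i$.

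We create one scenario for each test and each coordinate $k$ of $v$. In it, an item costs $v_k$ times the number of positions it hits. There are polynomially many scenarios. Each has at least $(|L|-D)|A|\ge p$ items of cost zero, so $F^*(S)=0$. The loss of a solution is $Yv$, where $Y$ is its total number of hits in a uniformly random test.

For (i), select the labels of a satisfying labeling. In any test, all $D$ projections equal the label $\sigma$ of the right vertex. Only position $h(\sigma)$ is hit, so $Y=1$.

For (ii), let $A(u)$ be the set of labels selected at $u$. Given the edges of a test, put $\mu=\frac1D\sum_i|A(u_i)|$. This is the mean of $Y$ over $h$. Each $u_i$ is uniform in $L$, so $\mathbf E\mu=1$.

Fix $t\in[0,M]$ and let $g(\mu)=\mathbf E(\mathrm{Poi}(\mu)-t)_+$. Then $g(\mu)\le\mu$. Moreover $g$ is convex, because $g''$ is the expected second difference of a convex function. Say that positions $i\ne j$ *clash* if $\pi_{e_i}(A(u_i))$ and $\pi_{e_j}(A(u_j))$ intersect. There are three cases.

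(a) *$\mu>D$.* Then $\mathbf E_h(Y-t)_+\ge\mu-t\ge g(\mu)-\mu M/D$.

(b) *$\mu\le D$ and there is no clash.* Each projected symbol $\sigma$ occurs at one position only, say $n_\sigma$ times. Thus $Y=\sum_\sigma n_\sigma I^\sigma$, where the $I^\sigma$ are independent copies of $I_{1/D}$ and $\sum_\sigma n_\sigma=\mu D$. It follows that $Y$ dominates the sum of $\mu D$ independent copies of $I_{1/D}$.

The variables $I_q$ and $\mathrm{Poi}(q)$ can be coupled at expected distance $2(q-1+e^{-q})\le q^2$. Hence $\mathbf E_h(Y-t)_+\ge g(\mu)-\mu/D$.

(c) *$\mu\le D$ and there is a clash.* We use only $\mathbf E_h(Y-t)_+\ge0\ge g(\mu)-D$.

To bound the probability of (c), give each left vertex $u$ a uniform label from $A(u)$. Let each right vertex choose a uniform incident edge and project a fresh uniform label from the set at its other end. For empty sets use arbitrary labels. This labeling satisfies a random edge with probability at most $\delta$.

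In case (c), all the sets $A(u_i)$ have size at most $D^2$. So for fixed $i\ne j$, the probability that $\mu\le D$ and $i,j$ clash is at most $D^4\delta$. Case (c) therefore has probability at most $D^6\delta$.

Averaging over the edges and applying Jensen's inequality gives

$$\mathbf E(Y-t)_+\ge g(1)-\frac MD-D^7\delta\ge\mathbf E(P-t)_+-\mathbf E(P-M)_+=\mathbf E(\min\{P,M\}-t)_+.$$

For $t>M$ the last expression is zero. Hence $Y\succeq\min\{P,M\}$, and multiplication by $v$ proves (ii). □

**Theorem 3.** *Let $\rho$ be a criterion and let $1\le\gamma<\kappa(\rho)$. It is NP-hard to approximate either version of* SELECTING ITEMS *within $\gamma$. The same holds for the cost versions of* MATROID BASE *(even for spanning trees),* SCHEDULING *and* 0-1 KNAPSACK.

*Proof.* By (C4), there are $v$ and an integer $M$ with $\rho(\min\{Pv,M\})>\gamma\rho(v)$. Since $v$ is integral, $\min\{P,M\}v\ge\min\{Pv,M\}$. Theorem 2 now gives a gap larger than $\gamma$, and in its instances regret equals cost.

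The other problems contain SELECTING ITEMS [13]. For spanning trees, turn each group into a bundle of parallel edges and join the bundles in series. □

For paths the construction can be iterated. Substituting graphs for arcs goes back to [14], and a related iteration is used for $L_q$ norms in [6].

**Theorem 4.** *Let $\rho$ be a criterion. In both versions of* SHORTEST PATH *and* ASSIGNMENT, *an optimal solution for the average scenario has ratio at most $\lambda(\rho)$. Every ratio $1\le\gamma<\lambda(\rho)$ is NP-hard.*

*Proof.* Let $y$ be the loss of that solution, and let $v$ be the loss of any other. Then

$$\rho(y)\le\lambda(\rho)\mathbf Ey\le\lambda(\rho)\mathbf Ev\le\lambda(\rho)\rho(v).$$

For hardness, note that a vector $v$ of dimension $d$ satisfies $v\preceq d(\mathbf Ev)I_{1/d}$ by (1). So we can fix $d$ and $\epsilon>0$ with $(1-\epsilon)^2d\,\rho(I_{1/d})>\gamma$.

Use Theorem 2 with $v=(1)$. Let $G_0$ be a single arc, with one scenario in which it costs 1. To obtain $G_{j+1}$, take the series of bundles from the previous proof and replace each item by a copy of $G_j$. A scenario of $G_{j+1}$ is a test together with $D$ scenarios of $G_j$, one for each position. An arc in the copy belonging to an item costs the sum of its costs in the scenarios of the positions hit by that item.

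For a yes-instance, some path costs 1 in every scenario. For a no-instance, let $Z_j$ be the size of generation $j$ in the branching process with offspring distribution $\min\{P,M\}$. We claim that every path in $G_j$ has cost $\succeq Z_j$. Given the test, a path in $G_{j+1}$ hits $Y$ distinct positions. Their contributions are independent, and by induction each is $\succeq Z_j$. The claim follows from $Y\succeq\min\{P,M\}$.

The branching process with offspring distribution $P$ dies out almost surely. So there is a constant $j$ with $\Pr[Z_j>0]\le1/d$ for every $M$. Choose $M$ with $\mathbf EZ_j\ge1-\epsilon$. The graph $G_j$ and its scenario list have polynomial size.

To make regret equal to cost, we adapt a device from [13]. Add an arc from the source to the sink that is free in all old scenarios. Add a scenario in which all old arcs are free and the new arc is so expensive that its mean cost exceeds $\gamma$. Repeat the old scenarios beforehand, so that the new one has probability at most $\epsilon$.

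In a yes-instance the optimum is at most 1. In a no-instance, every old path has loss $\succeq I_{1-\epsilon}Z_j\succeq(1-\epsilon)^2d\,I_{1/d}$, by Jensen's inequality. Hence the optimum exceeds $\gamma$.

For ASSIGNMENT, subdivide parallel arcs. Take a left copy of every node except the sink and a right copy of every node except the source. Turn each arc into an edge, and join the two copies of each inner node by a free edge. Since the graph is acyclic, perfect matchings correspond bijectively to source-sink paths, with the same costs. □

## 3 Approximation algorithm

Fix a rational $\epsilon\in(0,1]$. We treat three problems together. In each, a solution is a set of *elements* $e$ with vectors $c_e\in\mathbb Z_{\ge0}^K$, and $y(X)=\sum_{e\in X}c_e$. A polytope $Q$ contains the incidence vectors of the solutions.

For MATROID BASE, which includes the cost version of SELECTING ITEMS, $Q$ is the base polytope. For 0-1 KNAPSACK we delete the items of weight zero, and $Q$ is the usual linear relaxation.

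For the regret version of SELECTING ITEMS, let $\theta_k$ be the $p$-th smallest cost under $S_k$. Then $F^*(S_k)=p\theta_k-\sum_{u\in U}(\theta_k-c_u(S_k))_+$, and so

$$F(X,S_k)-F^*(S_k)=\sum_{u\in X}(c_u(S_k)-\theta_k)_++\sum_{u\notin X}(\theta_k-c_u(S_k))_+.$$

We therefore give each item two elements, $u^+$ for selecting it and $u^-$ for omitting it, with these nonnegative entries. The polytope $Q$ is given by $x\ge0$, $x_{u^+}+x_{u^-}=1$ and $\sum_ux_{u^+}=p$.

In all three problems it is easy to find a solution of zero loss if one exists. So consider a solution $X^*$ with loss $v\ne0$.

We describe $v$ by a rounded profile, following [7]. Let $J=1+\lceil\log_{1+\epsilon}(K/\epsilon)\rceil$. Let $t_J$ be the least power of $1+\epsilon$ that is at least $\max_kv_k$, and put $t_j=t_J(1+\epsilon)^{j-J}$ for $0\le j\le J$. Round each $v_k$ up to the nearest $t_j$, obtaining $\bar v$. Then $\bar v\le(1+\epsilon)v+\epsilon\mathbf Ev$, so convexity gives

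$$\bar v\preceq(1+2\epsilon)v.\tag{2}$$

Let $N_j$ be the number of coordinates with $\bar v_k\ge t_j$, rounded up to a power of $1+\epsilon$. The *profile* of $v$ is $(t_J,N_0,\dots,N_J)$. The sequence $(N_j)$ is monotone, has $O(\log K)$ terms and takes its values in a set of size $O(\log K)$. For fixed $\epsilon$ there are thus polynomially many profiles.

Consider the following linear program. A variable $\beta_{ekj}\ge0$ is present only when $t_j\ge c_{ek}$.

$$\begin{aligned}
&x\in Q,\\
&\textstyle\sum_jt_j\beta_{ekj}=c_{ek}x_e&&\text{for all }e,k,\\
&\textstyle\sum_{e,j}\beta_{ekj}\le1&&\text{for all }k,\\
&\textstyle\sum_{e,k}\sum_{i\ge j}\beta_{eki}\le N_j&&\text{for all }j.
\end{aligned}\tag{3}$$

The program in [13] has one cost bound for all scenarios. Here each scenario chooses its own bound fractionally. The solution $X^*$ is feasible: set $\beta_{ekj}=c_{ek}/\bar v_k$ when $e\in X^*$ and $t_j=\bar v_k$, and set all other $\beta_{ekj}$ to zero.

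Call $e$ *fractional* if $0<x_e<1$. An *independent model* for $x$ is a sum $\xi=\sum_i\xi^i$ of independent random vectors with three properties.

- Each $\xi^i$ picks at most one element $e$. It equals $c_e$, or zero if it picks none.
- The probabilities $p_{ie}$ of these choices satisfy $\sum_ip_{ie}\le(1+\epsilon)x_e$.
- Each $\xi^i$ is constant or picks only fractional elements.

When $\preceq$ or $\rho$ is applied to $\xi$, the probability is over both $\xi$ and the uniform coordinate.

The next lemma is a form of the decoupling inequality of [17] suited to (3). We give a direct proof.

**Lemma 1.** *If $(x,\beta)$ satisfies (3) for the profile of $v$, then every independent model for $x$ satisfies $\xi\preceq(1+\epsilon)^4Pv$.*

*Proof.* Fix $k$. For $x_e>0$ let $Z_{ie}=\sum_jt_j\,\mathrm{Poi}(\beta_{ekj}p_{ie}/x_e)$, with all Poisson variables independent. The variable $Z_{ie}$ has mean $c_{ek}p_{ie}$ and is either zero or at least $c_{ek}$.

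By (1), $\mathbf E\varphi(Z_{ie})\ge p_{ie}\varphi(c_{ek})$ for $\varphi\in\mathcal C$. Using (1) again, we get $\xi^i_k\preceq\sum_eZ_{ie}$. Summing over $i$ gives

$$\xi_k\preceq\sum_jt_j\,\mathrm{Poi}((1+\epsilon)\alpha_{kj}),\qquad\alpha_{kj}=\sum_e\beta_{ekj}.$$

Let $T_k$ equal $t_j$ with probability $\alpha_{kj}$, and zero with the remaining probability. The right-hand side is distributed as the sum of $P'=\mathrm{Poi}(1+\epsilon)$ independent copies of $T_k$. It is therefore $\preceq P'T_k$.

Thinning couples $P$ and $P'$ so that $\mathbf E[(1+\epsilon)P\mid P']=P'$. Hence $P'\preceq(1+\epsilon)P$, and $\xi_k\preceq(1+\epsilon)PT_k$.

Let $T$ be the uniform mixture of the $T_k$. The last constraint of (3) gives $\Pr[T\ge t_j]\le(1+\epsilon)\Pr[\bar v\ge t_j]$ for all $j$. Thus $\mathbf E\varphi(T)\le(1+\epsilon)\mathbf E\varphi(\bar v)$, so $T\preceq(1+\epsilon)\bar v$. Now apply (2). □

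**Lemma 2.** *Suppose that (3) is feasible, possibly with some variables $x_e$ fixed to 0 or 1. In polynomial time we can do one of the following.*

*(i) List a set of solutions that includes all those feasible for the program.*

*(ii) Find a feasible $x$, an independent model $\xi$ for it, and a random set $X$ that can be sampled in expected polynomial time, such that*

$$\mathbf E\,\psi\Big(\sum_k\varphi(y_k(X))\Big)\le(1+\epsilon)\,\mathbf E\,\psi\Big(\sum_k\varphi(\xi_k)\Big)\quad\text{for all }\varphi,\psi\in\mathcal C.\tag{4}$$

*The set $X$ is a solution, except that for* 0-1 KNAPSACK *one fractional element may have to be added.*

*Proof.* For MATROID BASE and 0-1 KNAPSACK, take any feasible $x$. Let $\xi$ include each element $e$ independently with probability $x_e$. The set function $f(X)=\psi(\sum_k\varphi(y_k(X)))$ is supermodular. Its multilinear extension is therefore concave along every direction that raises one coordinate and lowers another.

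Randomized pipage rounding [5, 8] reaches a base from $x$ by mean-preserving steps in such directions. So $\mathbf Ef(X)$ is at most the multilinear extension at $x$, which gives (4). For the knapsack, take mean-preserving steps on two fractional coordinates that keep the total weight fixed. When at most one fractional coordinate remains, round it at random. Adding that element makes the set feasible.

For regret this argument fails, since the cardinality constraint makes selecting one item and omitting another positively correlated. We first arrange that the constraint is cheap to repair.

Take a feasible point $x'$ and let $G=\{u:x'_{u^+}\ge1/2\}$. Let $x''$ maximize

$$\sum_{u\in G}x_{u^-}+\sum_{u\notin G}x_{u^+}$$

over the program. If the maximum is at most $192/\epsilon^3$, every solution feasible for the program differs from $G$ in at most that many items. Enumeration then gives (i).

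Otherwise let $x=(x'+x'')/2$. Each variable $x_e$ in the displayed sum lies between $x''_e/2$ and $3/4$. Hence

$$V=\sum_ux_{u^+}x_{u^-}\ge24/\epsilon^3.$$

For each item $u$, draw a *primary* element from $\{u^+,u^-\}$ according to $x$. If these elements are fractional, then with probability $\epsilon$ also draw a *spare* element from the same distribution. All draws are independent. Their total loss $\xi$ is an independent model for $x$.

The number of primary elements of type $+$ has mean $p$ and variance $V$. The number of items with primary $+$ and spare $-$ has mean $\epsilon V$ and variance at most $\epsilon V$. The same holds with the signs exchanged.

Call a draw *successful* if the first number is within $\epsilon V/2$ of $p$ and the other two are at least $\epsilon V/2$. By Chebyshev's inequality, failure has probability at most $12/(\epsilon^2V)\le\epsilon/2$. Repeat until success, and then replace primary elements by spares until exactly $p$ items are selected.

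The resulting loss is coordinatewise at most the loss of the successful draw. Success has probability at least $1/(1+\epsilon)$, so (4) follows. □

**Theorem 5.** *Fix $\epsilon\in(0,1]$. For either version of* SELECTING ITEMS, *and for the cost version of* MATROID BASE, *we can construct in polynomial time a list of random solutions, each of which can be sampled in expected polynomial time, with the following property. For every solution with loss $v$, some member of the list has loss $\preceq(1+\epsilon)^5Pv$. The probability is over the random solution and the scenario.*

*Proof.* Apply Lemma 2 to every profile whose program is feasible, and consider the profile of $v$. In case (i), the given solution is itself listed. In case (ii), use (4) with $\psi(z)=z$, and then Lemma 1. □

It remains to pass from a random solution to a single one. Put $\ell=1+\log_2K$. We first show that a solution has few large elements.

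**Lemma 3.** *If $\kappa(\rho)<\infty$, there is a constant $r$ with the following property. For every $\tau>0$, a solution with loss $v\ne0$ has at most $\ell(2\ell/\tau)^r$ elements with $\rho(c_e)\ge\tau\rho(v)$. If $\rho$ is quasiconcave, it has at most $(2/\tau)^r$ such elements.*

*Proof.* Choose an integer $r$ with $2^{-r}\le\Pr[P\ge2\kappa(\rho)]$. Then $\rho(I_{2^{-r}}z)\le\rho(z)/2$ for every nonnegative integer vector $z$. Iterating gives $\rho(I_{1/N}v)\le2N^{-1/r}\rho(v)$.

Let $Z$ be the uniform mixture of the vectors of any $N$ elements of the solution. By (1), $Z\preceq I_{1/N}v$, and so

$$\rho(Z)\le2N^{-1/r}\rho(v).\tag{5}$$

If these elements are large and $\rho$ is quasiconcave, then $\rho(Z)\ge\tau\rho(v)$. This proves the second claim.

In general, sort a large vector into nonincreasing order $c^\downarrow$. Split it into at most $\ell$ blocks of positions $s,\dots,2s-1$, where $s$ is a power of 2. By (C3), some such $s$ satisfies $c^\downarrow_s\,\rho(I_{s/K})\ge\tau\rho(v)/\ell$.

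All large vectors with the same $s$ dominate the multiple of $I_{s/K}$ whose value under $\rho$ is $\tau\rho(v)/\ell$. So does their mixture. By (5), there are at most $(2\ell/\tau)^r$ of them. □

**Lemma 4.** *In case (ii) of Lemma 2, suppose that $\rho(c_e)\le\eta$ for all fractional $e$, and put $\Lambda=\epsilon^{-1}\ln(4K^3/\epsilon)$. With probability at least $1/2$, the sampled set $X$ satisfies*

$$\rho(y(X))\le(1+\epsilon)\rho(\xi)+2\ell(\Lambda+1)\eta.$$

The proof is in Appendix A.

> **Algorithm 1** (with an integer parameter $m\ge0$)
>
> **Step 1.** Record all solutions with fewer than $m$ elements.
>
> **Step 2.** For each profile and each set of $m$ elements, form program (3) and fix these elements to 1. If $m>0$, also fix to 0 every other element whose value $\rho(c_e)$ exceeds the least value in the set.
>
> **Step 3.** Apply Lemma 2 to each feasible program. Record the listed solutions, or $\lceil4/\epsilon\rceil$ independent samples. Complete the knapsack samples to feasible sets.
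>
> **Step 4.** Return the best recorded solution.

**Theorem 6.** *Fix a criterion $\rho$ with $\kappa(\rho)<\infty$ and a ratio $\gamma>\kappa(\rho)$. Both versions of* SELECTING ITEMS, *and the cost versions of* MATROID BASE, SCHEDULING *and* 0-1 KNAPSACK, *have a randomized algorithm that attains the ratio $\gamma$ with probability at least $1/2$. Its expected running time is*

*(i) polynomial, if $\rho$ is quasiconcave;*

*(ii) $n^{(\log K)^{O(1)}}$ times a polynomial, in general.*

*Proof.* Let $X^*$ be optimal, with loss $v$, and write $\kappa=\kappa(\rho)$. We may assume that Step 1 does not record $X^*$. Consider the iteration that uses the profile of $v$ and the $m$ elements of $X^*$ with the largest values $\rho(c_e)$. Then $X^*$ is feasible for the program, so we may assume case (ii) of Lemma 2.

For (i), let $\mathcal B$ be the event that the sampled set satisfies $\rho(y(X))>(1+\epsilon)^6\kappa\rho(v)$. Suppose that $\Pr[\mathcal B]\ge1/(1+\epsilon)$. By (4), Lemma 1 and (1), the loss conditioned on $\mathcal B$ is $\preceq(1+\epsilon)^6Pv$. Its value under $\rho$ is therefore at most $(1+\epsilon)^6\kappa\rho(v)$. But it is a finite mixture of vectors whose values all exceed this number, which contradicts quasiconcavity.

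Thus each sample avoids $\mathcal B$ with probability at least $\epsilon/2$. Except for the knapsack, we take $m=0$. For the knapsack, take a constant $m>(2/\epsilon)^r$. By Lemma 3, the added element then contributes at most $\epsilon\rho(v)$.

For (ii), put $\tau=\epsilon/(2\ell(\Lambda+1))$ and let $m$ be the least integer above $\ell(2\ell/\tau)^r$. Then $m=(\log K)^{O(1)}$. By Lemma 3, all fractional elements satisfy $\rho(c_e)\le\tau\rho(v)$. Lemmas 1 and 4 show that, with probability at least $1/2$, a completed sample has value at most $((1+\epsilon)^5\kappa+2\epsilon)\rho(v)$.

In both cases a sufficiently small $\epsilon$ gives the ratio $\gamma$. □

## 4 Evaluating the threshold

For the $L_q$ norm, independence gives $\kappa=(\mathbf EP^q)^{1/q}$.

Next, let $W:[0,1]\to[0,1]$ be concave and nondecreasing, with $W(0)=0$ and $W(1)=1$. It defines the quasiconcave criterion

$$\rho_W(Z)=\int_0^\infty W(\Pr[Z>t])\,dt.$$

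An OWA corresponds to the piecewise linear function with $W(i/K)=w_1+\dots+w_i$. The criterion $\mathrm{CVaR}_\alpha$ corresponds to $W(a)=\min\{1,a/\alpha\}$. Put $q_j=\Pr[P\ge j]$, and note that $q_j\le1/j!$.

**Proposition 1.** *We have*

$$\kappa(\rho_W)=\sup_{0<a\le1}\ \sum_{j\ge1}\frac{W(aq_j)}{W(a)}.$$

*If $W(a)\le Ca$ for all $a$, then $\kappa(\rho_W)\le\sum_{j\ge1}\min\{1,Cq_j\}$. Equality holds for $\mathrm{CVaR}_{1/C}$.*

*Proof.* The sum equals $\rho_W(PI_a)/\rho_W(I_a)$. Taking rational $a$, and using the continuity of $W$ on $(0,1]$, gives the lower bound.

Every vector $v$ is a nonnegative combination of indicators of nested sets, and $\rho_W$ is additive on this combination. Applying (C3) to the corresponding decomposition of $Pv$ gives the upper bound.

Finally, $W(a)\ge a$ implies $W(aq_j)\le W(a)\min\{1,Cq_j\}$. For $\mathrm{CVaR}_{1/C}$, equality holds at $a=1$. □

For $\mathrm{CVaR}_\alpha$ with $\alpha=0.5$, $0.05$ and $0.01$, we obtain $\kappa=1+2/e$, $3.466\ldots$ and $4.434\ldots$. The corresponding values of $\lambda$ are $2$, $20$ and $100$.

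When $m=0$, the running time of Algorithm 1 depends on $\rho$ only through its evaluation. So the OWA weights may be part of the input. Taking $C=w_1K$ gives the following.

**Corollary 1.** *For nonincreasing OWA weights and fixed $\epsilon>0$, both versions of* SELECTING ITEMS *and the cost version of* MATROID BASE *have a randomized polynomial time algorithm with ratio*

$$(1+\epsilon)\sum_{j\ge1}\min\{1,w_1Kq_j\}.$$

*In particular, min-max regret* SELECTING ITEMS *has ratio $(1+\epsilon+o(1))\ln K/\ln\ln K$.*

Let $z\otimes v$ be the vector of all products $z_iv_k$. Say that $\rho$ *simulates the maximum* if for every $d$ and $\eta>0$ there is a nonzero nonnegative integer vector $v$ with

$$(1-\eta)\|z\|_\infty\le\frac{\rho(z\otimes v)}{\rho(v)}\le\|z\|_\infty\quad\text{for all }z\in[0,\infty)^d.$$

In that case, replacing each scenario of a min-max instance by scaled copies gives a nearly equivalent instance for $\rho$. The next proof follows the usual argument for Boyd indices [16].

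**Proposition 2.** *A criterion $\rho$ has $\kappa(\rho)=\infty$ if and only if it simulates the maximum.*

*Proof.* Let $\Delta_d=\sup_v\rho(I_{1/d}v)/\rho(v)\le1$. By monotonicity, $\rho$ simulates the maximum exactly when $\Delta_d=1$ for all $d$. In that case, choosing $1/d\le q_j$ gives $\kappa(\rho)\ge j\Delta_d=j$ for every $j$.

Otherwise $\Delta_d<1$ for some $d\ge2$. We have $\Delta_{d^i}\le\Delta_d^i$. Write $P$ as the sum of the indicators of the events $P\ge j$. Then (C3) and (C4) give

$$\rho(Pv)\le\sum_{j\ge1}\rho(I_{q_j}v)\le\rho(v)\sum_{j\ge1}\Delta_d^{\lfloor\log_dj!\rfloor}.$$

The series converges. □

## 5 Concluding remarks

For each fixed criterion, the cost versions of the five problems considered in [13] fall into two classes. Selection, matroid base, scheduling and knapsack have threshold $\kappa(\rho)$, while assignment has threshold $\lambda(\rho)$. For selection and assignment, passing from costs to regrets does not change the threshold.

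We have not determined the regret threshold for general matroids, since our rounding for regrets uses the cardinality constraint. We also do not know whether the quasi-polynomial time in Theorem 6(ii) is necessary. Finally, the lower bounds concern a fixed criterion, so they give no rate of growth in $K$ when $\kappa(\rho)=\infty$.

## A The proof of Lemma 4

Let $\mathrm{top}_s(w)$ be the sum of the $s$ largest entries of $w$. For nonnegative vectors of the same dimension, $w\preceq w'$ holds exactly when $\mathrm{top}_s(w)\le\mathrm{top}_s(w')$ for all $s$. We bound these sums in the independent model and then transfer the bounds to $X$.

As in [12], we use the expected sorted vector $a=\mathbf E\xi^\downarrow$. It satisfies $\mathrm{top}_s(a)=\mathbf E\,\mathrm{top}_s(\xi)$. By Jensen's inequality, $a\preceq\xi$.

For each power of two $s\le K$, choose a fractional element maximizing $\mathrm{top}_s(c_e)$. Let $z$ be twice the sum of the sorted vectors of these elements, or zero if there is no fractional element. Then $\rho(z)\le2\ell\eta$. Rounding $s$ down to a power of two shows that

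$$\mathrm{top}_s(c_e)\le\mathrm{top}_s(z)\quad\text{for every }s\text{ and every fractional }e.$$

Put $b=(1+\epsilon)a+\Lambda z$, which is a nonincreasing vector. We claim that

$$\mathbf E\big(\mathrm{top}_s(\xi)-\mathrm{top}_s(b)\big)_+\le\frac{z_1}{4K^2}\quad\text{for all }s.\tag{6}$$

If $z=0$, then $\xi$ is constant and (6) is clear. Otherwise we use the following inequality from [4]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ be a function of all of them except the $i$-th. If $0\le Z-Z_i\le1$ for all $i$ and $\sum_i(Z-Z_i)\le Z$, then

$$\ln\mathbf Ee^{\epsilon Z}\le(e^\epsilon-1)\mathbf EZ.$$

Take $Z=\mathrm{top}_s(\xi)/\mathrm{top}_s(z)$, and obtain $Z_i$ by deleting the nonconstant summand $\xi^i$. This deletion lowers $\mathrm{top}_s(\xi)$ by at most the contribution of $\xi^i$ to a fixed set of $s$ largest coordinates of $\xi$. Both hypotheses follow.

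We have $e^\epsilon-1\le\epsilon(1+\epsilon)$ and $t_+\le e^{\epsilon t}/\epsilon$. Therefore

$$\mathbf E\big(Z-(1+\epsilon)\mathbf EZ-\Lambda\big)_+\le e^{-\epsilon\Lambda}/\epsilon=1/(4K^3).$$

Multiplying by $\mathrm{top}_s(z)\le Kz_1$ proves (6).

Inequality (4) does not apply to $\mathrm{top}_s$ directly. So we pass to

$$H_t(w)=\sum_k(w_k-t)_+=\max_{0\le s\le K}\big(\mathrm{top}_s(w)-st\big).$$

By (6), $\mathbf E(H_t(\xi)-H_t(b))_+\le z_1/(4K)$ for every $t\ge0$. Apply (4) with $\varphi(h)=(h-t)_+$ and $\psi(h)=(h-H_t(b))_+$. This gives

$$\mathbf E\big(H_t(y(X))-H_t(b)\big)_+\le\frac{z_1}{2K}.$$

By Markov's inequality and the union bound, with probability at least $1/2$ we have $H_t(y(X))\le H_t(b)+z_1$ for all $t\in\{b_1,\dots,b_K\}$. (If $z_1=0$, this holds almost surely.) On this event, for every $s$,

$$\mathrm{top}_s(y(X))\le sb_s+H_{b_s}(y(X))\le sb_s+H_{b_s}(b)+z_1=\mathrm{top}_s(b)+z_1\le\mathrm{top}_s(b+z).$$

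Hence $y(X)\preceq b+z$. By (C1)–(C3),

$$\rho(y(X))\le(1+\epsilon)\rho(a)+(\Lambda+1)\rho(z)\le(1+\epsilon)\rho(\xi)+2\ell(\Lambda+1)\eta.\qquad\square$$
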